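# Value Inference for the Least False Decision Rule: The Minimax Cost in Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A misspecified linear reward model still defines a decision rule through its least false parameter. Chen, Lu and Song (2021) estimate the value $V^*$ of this rule at rate $T^{-1/2}$ in a contextual bandit. They explore a fixed fraction of the time, so their regret against $V^*$ can be linear in the horizon $T$. We determine how much regret is necessary. Suppose the value of a linear rule has an $\alpha$-Hölder gradient, $0\le\alpha\le1$. We show that no policy has worst-case regret of smaller order than $T^{2/5}$. For every regret budget $B$ between orders $T^{2/5}\log T$ and $T$, the minimax error for $V^*$ is of order

$$\max\big\{B^{-(1+\alpha)/2},\ B^{-1/2}(B/T)^{\alpha/(1+\alpha)}\big\}.$$

Root-$T$ inference therefore costs regret of order $\sqrt T$ when $\alpha=1$, and of order $T$ for every $\alpha<1$. One policy attains the bound for all $\alpha$ simultaneously, and it respects its budget without any smoothness. We also give confidence intervals that need no kernel estimate of the gradient.

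## 1 Introduction

Personalized decisions are often based on a linear reward model that is only an approximation. The population least squares fit is then called the least false parameter (White, 1980). It induces a simple rule for choosing actions, and a decision-maker who plans to deploy this rule needs to know its mean reward $V^*$. The least false parameter depends on the rewards of both actions at every context, including contexts where one action is clearly inferior. Learning it online therefore requires decisions that are known to be bad.

Chen, Lu and Song (2021) study this problem using an $\varepsilon$-greedy policy and weighted least squares. Their Theorem 4.2 gives a root-$T$ normal limit for an inverse propensity weighted (IPW) estimator of $V^*$. It requires the exploration probability to stay bounded away from zero, and they observe that this leaves a permanent gap between $V^*$ and the value of their policy. Guo and Xu (2026) develop inference for projection parameters under more general policies, and allow sampling probabilities to decay at the price of slower convergence. Neither paper determines the regret that inference requires.

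Regret alone has been studied in two ways. Regression-based methods compete with the unrestricted optimum and pay a linear term for misspecification (Foster et al., 2020; Krishnamurthy et al., 2021). Methods based on expert advice compete with every linear rule, including the least false one, at regret $\sqrt T$ up to logarithmic factors (Auer et al., 2002; Beygelzimer et al., 2011).

The closest lower bounds concern the trade-off between regret and inference. Simchi-Levi and Wang (2023) show that regret $B$ permits error of order $B^{-1/2}$ for a treatment effect. Duan et al. (2024) study correctly specified contextual models. Ma, Cai and Wei (2026) establish the inverse-square-root law for linear functionals in several bandit models, with slower rates in nonparametric ones. In those problems every decision has nonnegative regret. Here the target is nonlinear and the benchmark can be beaten, and the answer is different.

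We make three contributions. First, we prove lower bounds for all policies and estimators. The parameter obeys the inverse-square-root law, while the bound for its value depends on smoothness and has an elbow at $B=T^{2/(3+\alpha)}$. We also show that a policy whose decisions converge to the least false rule cannot support uniform root-$T$ inference.

Second, we attain the error bound up to constants without knowing $\alpha$. The value is sensitive to the parameter only when its gradient is large. In that case a nearby rule earns more than $V^*$, and the extra reward can pay for exploration. Financing exploration from a surplus is an idea from conservative bandits (Wu et al., 2016), where the baseline action is given. Our baseline rule is unknown, and the surplus has to be matched to the difficulty of estimating its value.

Third, we find that the minimax regret against the least false rule is $T^{2/5}$, up to one factor of $\log T$.

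Section 2 describes the model and the policy. Section 3 gives the lower bounds and Section 4 the matching upper bounds. Section 5 discusses their scope. All proofs are in the supplementary material at the end.

## 2 Problem Setting and Decision Policy

### 2.1 Model Setting

At time $t=1,\dots,T$ we observe $x_t=(1,z_t^\top)^\top\in\mathbb R^d$, where $d\ge2$. We choose $a_t\in\{0,1\}$ and receive $y_t=y_t(a_t)$, where

$$y_t(i)=\phi_i(x_t)+e_t(i),\qquad i=0,1.$$

The triples $(x_t,y_t(0),y_t(1))$ are i.i.d., and we call their law an instance. A policy may use the past, the current context, the horizon and independent randomization. Put

$$\tau=\phi_1-\phi_0,\qquad \Sigma=\mathbb E(xx^\top),\qquad \beta^*=\Sigma^{-1}\mathbb E\{x\tau(x)\}.$$

Thus $\beta^*$ is the difference of the two least false parameters. For $b\in\mathbb R^d$, define a rule and its value by

$$\delta_b(x)=I\{b^\top x\ge0\},\qquad V(b)=\mathbb E\,\phi_{\delta_b(x)}(x).$$

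The least false rule is $\delta^*=\delta_{\beta^*}$, and the target is $V^*=V(\beta^*)$.

Fix a constant $L\ge L_0(d)$, where $L_0(d)\ge2$ is chosen in Lemma 4. Norms are Euclidean.

**Assumption 1.** The vector $z_t$ lies in $[-1,1]^{d-1}$ and has a density bounded by $L$.

**Assumption 2.** We have $|\phi_i|\le1$ and $\mathbb E\{\exp(\lambda e_t(i))\mid x_t\}\le\exp(\lambda^2/2)$ for all $\lambda\in\mathbb R$ and $i=0,1$.

**Assumption 3.** We have $\|\beta^*\|\ge2/L$.

Let $\mathcal M_0$ be the class of instances satisfying these assumptions. For $0<\alpha\le1$, let $\mathcal M_\alpha$ be the subclass that also satisfies the following.

**Assumption 4.** On the ball $\|b-\beta^*\|\le1/L$, the function $V$ is differentiable and $\|\nabla V(b)-\nabla V(b')\|\le L\|b-b'\|^\alpha$.

The classes are nested: $\mathcal M_1\subset\mathcal M_\alpha\subset\mathcal M_0$. The function $f$ in Theorem 4.2 of Chen, Lu and Song differs from $V$ by a constant, so Assumption 4 quantifies their condition that $f'$ be continuous. The reward functions need not be smooth.

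Let $\ell_t=\phi_{\delta^*(x_t)}(x_t)-\phi_{a_t}(x_t)$. We use two measures of regret,

$$R_T=\mathbb E\sum_{t=1}^T\ell_t=TV^*-\mathbb E\sum_{t=1}^Ty_t,\qquad \bar R_T=\mathbb E\max_{0\le k\le T}\sum_{t=1}^k\ell_t .$$

When the linear model is correct, $R_T$ is the usual regret. Our lower bounds constrain only $R_T$. Our upper bounds control the larger quantity $\bar R_T$, so they do not offset losses in one run by gains in another, or early losses by later gains.

Throughout, $c$ and $C$ are positive constants depending only on $d,L,\alpha$ and the integer $K$ introduced next.

### 2.2 Decision Policy

The policy takes a budget $B\in[1,T]$ and a fixed number $K\ge1$ of replications. Set

$$n=\Big\lfloor\frac{T}{2K+4}\Big\rfloor,\qquad m_0=\min(\lceil B\rceil,n),\qquad r=\max(B^{-1/2},n^{-1/3}),\qquad n_0=\lceil r^{-3}\rceil,$$

$$w=C_1T^{-1/5},\qquad p_b(x)=\min\{1,\ r^2/(b^\top x)^2\},$$

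where $C_1=C_1(d,L,K)$ is sufficiently large. The policy has three ingredients.

*Coin rounds.* In a coin round the action is chosen by a fair coin. The variable $\Gamma_t=2(2a_t-1)y_t$ then has conditional mean $\tau(x_t)$. The least squares estimate from consecutive coin rounds is obtained by regressing $\Gamma_t$ on $x_t$, using a pseudoinverse if necessary.

*Wedges.* Let $\hat b$ be a pilot estimate and let $v_1,\dots,v_d$ be the standard basis. For each scale $h\in\{r,2r,4r,\dots\}\cap(0,1]$, sign $\omega=\pm1$ and index $j\le d$, put

$$b'=\hat b+\omega hv_1,\qquad b''=\hat b+\omega h(2v_1+v_j),\qquad A=\{x:\delta_{b'}(x)\ne\delta_{b''}(x)\}.$$

We call $A$ a wedge. Since $v_1^\top x=1$ and $1\le(2v_1+v_j)^\top x\le3$, every context in $A$ satisfies

$$h\le|\hat b^\top x|\le3h,\qquad \delta_{\hat b}(x)=\delta_{b'}(x)=(1-\omega)/2. \tag{2.1}$$

The gain from reversing the pilot rule on $A$ is

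$$G(A)=\mathbb E[\omega\tau(x)I\{x\in A\}]=V(b'')-V(b'). \tag{2.2}$$

For a rule $\delta$, let $\delta^A$ equal $(1+\omega)/2$ on $A$ and $\delta$ elsewhere. We also allow $A=\emptyset$.

*Guarded blocks.* A guarded block with wedge $A$ plays $\delta_{\hat b}^A(x_t)$ whenever $|\hat b^\top x_t|>w$. It passes its other rounds to a fresh copy of the Exp4 algorithm, in the form given in Lemma 3. The experts are the rules $\delta_b$ and $\delta_b^A$, where $b$ ranges over a $1/T$-net of the unit ball around $\hat b$ with at most $(3T)^d$ points. Concentrating effort in such a band is familiar from active learning (Balcan et al., 2007).

The policy proceeds as follows.

1. **Pilot.** Run $m_0$ coin rounds and let $\hat b$ be the least squares estimate.

2. **Survey.** For $n_0$ rounds, draw $D_t\sim\mathrm{Bernoulli}(p_{\hat b}(x_t))$. Run a coin round if $D_t=1$, and play $\delta_{\hat b}$ otherwise. From these rounds compute, for each wedge,
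$$\hat G(A)=\frac1{n_0}\sum_t\frac{D_t\,\omega\Gamma_t\,I\{x_t\in A\}}{p_{\hat b}(x_t)},\qquad M(A)=\min\Big\{\frac{Bh^2}{r^2},\ n\hat G(A),\ n\Big\}I\{\hat G(A)\ge h^2\}.$$
Let $\hat A$ maximize $M(A)$, and write $M=M(\hat A)$.

3. **Earning.** If $M>0$, run a guarded block with wedge $\hat A$ for $n_1=\lceil M/\hat G(\hat A)\rceil$ rounds. Otherwise set $n_1=0$.

4. **Estimation.** Put $m=m_0+\lfloor M/(4K)\rfloor$. For each $k=1,\dots,K$, run $m$ new coin rounds and let $\hat\beta_k$ be their least squares estimate. Then, for $n$ further rounds, draw $D_t\sim\mathrm{Bernoulli}(\pi_k(x_t))$, where
$$\pi_k(x)=\min\Big\{1,\ \frac{B}{nr\,p_{\hat\beta_k}(x)}\Big\}.$$
Play $\delta_{\hat\beta_k}$ when $D_t=1$. The rounds with $D_t=0$ form a guarded block with no wedge. From these $n$ rounds compute
$$\hat V_k=\frac1n\sum_t\frac{D_ty_t}{\pi_k(x_t)}.$$

5. **Completion.** Use the remaining rounds for a guarded block with no wedge. Report $\hat V=K^{-1}\sum_k\hat V_k$.

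Each of $m_0,n_0,n_1,M$ is at most $n$, so Steps 1–4 fit within the horizon. The policy does not depend on $\alpha$.

## 3 Lower Bounds

### 3.1 Regret

We first show that some budgets cannot be met, even when no estimate is required.

**Theorem 3.1 (Lower bound for regret).** *Every policy satisfies $\sup_{\mathcal M_1}R_T\ge cT^{2/5}$.*

A budget $B$ locates the least false boundary only to within $B^{-1/2}$. About $TB^{-1/2}$ contexts fall in the unresolved band, and learning how to act on them costs the square root of that number. This cost exceeds $B$ unless $B\gtrsim T^{2/5}$.

### 3.2 Value Inference

Define

$$\rho_\alpha(T,B)=\max\big\{B^{-(1+\alpha)/2},\ B^{-1/2}(B/T)^{\alpha/(1+\alpha)}\big\}.$$

The first term is the larger one when $B\le T^{2/(3+\alpha)}$. For $B\le T$ we always have $\rho_\alpha(T,B)\ge T^{-1/2}$.

**Theorem 3.2 (Lower bound for estimation error).** *Let $0\le\alpha\le1$ and $1\le B\le T$. Suppose a policy satisfies $\sup_{\mathcal M_\alpha}R_T\le B$. Then all estimators $\tilde V$ and $\tilde\beta$ satisfy*

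$$\sup_{\mathcal M_\alpha}P\{|\tilde V-V^*|\ge c\rho_\alpha(T,B)\}\ge\frac25,\qquad \sup_{\mathcal M_\alpha}P\{\|\tilde\beta-\beta^*\|\ge cB^{-1/2}\}\ge\frac25 .$$

*Every interval that covers $V^*$ with probability at least $2/3$ throughout $\mathcal M_\alpha$ has worst-case expected length at least $c\rho_\alpha(T,B)$.*

The instances in the proof have uniform covariates and independent standard normal errors. Their value functions are smooth in some neighborhood of $\beta^*$, even when $\alpha=0$. They therefore lie in the setting of Theorem 4.2 of Chen, Lu and Song. Without a uniform bound on smoothness, the linear regret of that procedure is necessary for a uniform root-$T$ guarantee.

Policies that mostly follow the least false rule face a stronger restriction, even on $\mathcal M_1$.

**Proposition 3.1 (Lower bound for policies that follow the least false rule).** *There is a fixed instance $P^\circ\in\mathcal M_1$ with the following property. For any policy, let $W=1+\mathbb E_{P^\circ}\sum_{t\le T}I\{a_t\ne\delta^*(x_t)\}$. Then every estimator satisfies*

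$$\sup_{\mathcal M_1}P\{|\tilde V-V^*|\ge cW^{-1/2}\}\ge2/5 .$$

Consider an $\varepsilon$-greedy policy based on a consistent estimator of $\beta^*$. If $\varepsilon_t\to0$, then $W=o(T)$ and uniform root-$T$ estimation is impossible. If $\varepsilon_t$ is bounded away from zero, the regret is linear on every correctly specified instance in the class. Tuning the exploration schedule therefore cannot give both sublinear regret and uniform root-$T$ inference.

## 4 Attaining the Lower Bounds

### 4.1 Value Estimation

**Theorem 4.1 (Regret and error of the proposed policy).** *There is $T_0=T_0(d,L,K)$ such that, for $T\ge T_0$ and $T^{2/5}\log T\le B\le T$, the policy of Section 2.2 satisfies*

$$\sup_{\mathcal M_0}\bar R_T\le CB.$$

*For every $\alpha\in[0,1]$, the same policy satisfies*

$$\sup_{\mathcal M_\alpha}\mathbb E(\hat V-V^*)^2\le C\rho_\alpha(T,B)^2 .$$

The regret bound holds on $\mathcal M_0$, so a lack of smoothness reduces precision but does not break the budget. Rescaling $B$ by a constant changes $\rho_\alpha$ by at most a constant factor. Theorems 3.2 and 4.1 therefore match.

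To see where the rate comes from, write $g=\|\nabla V(\beta^*)\|$. Estimating $\beta^*$ from $m$ coin rounds contributes about $g^2/m+m^{-(1+\alpha)}$ to the squared error. A rule at distance of order $g^{1/\alpha}$ gains order $g^{1+1/\alpha}$ per round. This is the classical bound of a gradient by the available improvement; see Glaeser (1963) for the smooth case. When $\alpha=1$, the gain pays for $m\asymp Tg^2$ coin rounds, which makes $g^2/m$ of order $1/T$ for every $g$. When $\alpha<1$, the gain is insufficient for small $g$.

The next result follows by solving $\rho_\alpha(T,B)\lesssim T^{-1/2}$ for $B$.

**Corollary 4.1 (Cost of the root-$T$ rate).** *The smallest worst-case regret compatible with mean squared error $O(1/T)$ uniformly on $\mathcal M_\alpha$ is of order $\sqrt T$ if $\alpha=1$. It is of order $T$ if $0\le\alpha<1$.*

### 4.2 Confidence Intervals

The variance estimator of Chen, Lu and Song uses a kernel estimate of $\nabla V(\beta^*)$. Our $K$ replications allow a group $t$-interval instead, as in Ibragimov and Müller (2010). Let

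$$\hat\sigma^2=\frac1{K-1}\sum_{k=1}^K(\hat V_k-\hat V)^2.$$

Let $\mathcal M_\alpha^+$ be the subclass of $\mathcal M_\alpha$ on which $\mathrm{Var}\{e_t(i)\mid x_t\}\ge1/L$ for both actions.

**Theorem 4.2 (Uniformly valid intervals).** *Fix $K\ge2$, $0<\alpha\le1$ and $0<\nu<1$. Suppose $B\le T$ and $B/T^{1/(1+\alpha)}\to\infty$. Then the coverage probability of*

$$\hat V\pm t_{K-1,1-\nu/2}\,\hat\sigma/\sqrt K$$

*for $V^*$ converges to $1-\nu$ uniformly on $\mathcal M_\alpha^+$. Its expected length is $O(\rho_\alpha(T,B))$, also uniformly.*

The lower bound instances belong to $\mathcal M_\alpha^+$, so this length has the optimal order at the usual confidence levels. For $\alpha=1$, any budget growing faster than $\sqrt T$ gives asymptotically exact intervals of length $O(T^{-1/2})$.

## 5 Discussions

### 5.1 Unknown Horizon and Further Smoothness

The horizon need not be known. Fix $2/5<\lambda\le1$, restart the policy on epochs of length $2^j$ with budgets $2^{j\lambda}$, and report the estimate from the last completed epoch. Because $\bar R_T$ controls intermediate times, the regret at every time $t$ is $O(t^\lambda)$. The error is $O(\rho_\alpha(t,t^\lambda))$.

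Smoothness beyond $\alpha=1$ does not improve the error rate. For $\alpha=1$, the proof of Theorem 3.2 uses a linear reward function plus small multiples of one fixed infinitely differentiable function.

### 5.2 Conclusions and Future Work

The value of the least false rule can be much cheaper to estimate than the parameter that defines it. On $\mathcal M_1$, regret of order $\sqrt T$ permits error $T^{-1/2}$ for $V^*$, while the worst-case error for $\beta^*$ is at least of order $T^{-1/4}$. To obtain the faster rate, a policy must depart from the rule it is evaluating.

Our results concern fixed dimension and do not optimize constants. We have not removed the factor $\log T$ between the two bounds on the smallest feasible budget. The intervals of Theorem 4.2 also require a lower bound on $\alpha$, although the policy and the point estimator do not.

## Supplementary Material

Section S1 proves the main results, using four lemmas that are stated and proved in Section S2.

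### S1 Proofs of Main Results

The lower bounds use the instances $P_{\psi,\theta}$ and the quantities $q,Q,c_0,\kappa$ of Lemma 4. In these proofs $z$ denotes the first nonconstant covariate and $J=[-1,-1/2]$. Put

$$N=\sum_{t\le T}I\{a_t=1,\ z_t\in J\}.$$

For two such instances, with mean functions $\phi_1$ and $\phi_1'$, the chain rule gives the divergence between the laws of the observed data:

$$\mathrm{KL}(P,P')=\frac12\,\mathbb E_P\sum_{t\le T}a_t\{\phi_1(x_t)-\phi_1'(x_t)\}^2. \tag{S1}$$

We also use Pinsker's inequality, $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$.

#### Proof of Theorem 3.1

Put $\eta=c_0T^{-1/5}$ and

$$\psi_\pm(z)=\tfrac12\,\mathrm{sign}(z)(|z|-\eta)_+\pm\eta(\eta-|z|)_+,\qquad \theta_\pm=\mp\eta .$$

Both functions are $1/2$-Lipschitz and are at most $-1/5$ on $J$. They have $\mathbb E\psi_\pm=\pm\eta^3/2$ and a common value $\kappa\ge1/2-3\eta/4$. Lemma 4 gives instances $P_\pm\in\mathcal M_1$.

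Under $P_\pm$, the function $\tau$ is nonnegative to the right of $\theta_\pm$ and nonpositive to its left. Hence $\delta^*$ is optimal at every context and $\ell_t\ge0$. In particular, $R_T(P_+)\ge\mathbb E_+N/10$.

We may assume $R_T(P_+)\le T^{2/5}$, since otherwise the theorem holds. The two mean functions differ by at most $2\eta^2$ on $[-\eta,\eta]$, a set of probability $\eta$. They differ by at most $2\eta Q$ on $J$ and agree elsewhere. By (S1),

$$\mathrm{KL}(P_+,P_-)\le2T\eta^5+2\eta^2Q^2\,\mathbb E_+N\le2c_0^5+\tfrac1{20}<\tfrac18 .$$

Thus $\mathrm{TV}\le1/4$. The current context is independent of the past and has the same law under both instances. Therefore, for almost every $x$,

$$P_+(a_t=0\mid x_t=x)+P_-(a_t=1\mid x_t=x)\ge3/4 .$$

When $|z|\le\eta$, each of these two decisions loses $\eta(\eta-|z|)$. Integrating over $x$ and summing over $t$ gives

$$R_T(P_+)+R_T(P_-)\ge\tfrac38T\eta^3=\tfrac38c_0^3T^{2/5}.\qquad\square$$

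#### Proof of Theorem 3.2

Take $\psi(z)=\frac12\mathrm{sign}(z)|z|^\alpha$. It has $\mathbb E\psi=0$ and $\kappa=3/\{2(2+\alpha)\}$, and it satisfies the conditions of Lemma 4. Write $P_\theta=P_{\psi,\theta}$. For $0\le\theta\le2c_0$, the target is

$$V^*(P_\theta)=\frac12\int_\theta^1\psi(z)\,dz=\frac{1-\theta^{1+\alpha}}{4(1+\alpha)} .$$

For $\eta>0$ with $\theta+\eta\le2c_0$, it follows that

$$V^*(P_\theta)-V^*(P_{\theta+\eta})\ge\eta(\theta+\eta)^\alpha/8. \tag{S2}$$

Under $P_\theta$, the function $\tau$ has the sign of $z$. The best unrestricted rule thus has value $1/\{4(1+\alpha)\}$, which exceeds $V^*(P_\theta)$ by at most $\theta^{1+\alpha}/4$. Each round counted by $N$ loses at least $1/10$ against that rule. Hence

$$\mathbb E_\theta N\le10\{R_T(P_\theta)+T\theta^{1+\alpha}/4\}.$$

This inequality accounts for all the surplus that any policy can collect.

Choose $\theta=c_0(B/T)^{1/(1+\alpha)}$ and $\eta=c_0B^{-1/2}$. Then $\mathbb E_\theta N\le20B$. The mean functions of $P_\theta$ and $P_{\theta+\eta}$ differ by $\kappa\eta q$, which vanishes outside $J$. Equation (S1) gives

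$$\mathrm{KL}(P_\theta,P_{\theta+\eta})\le10c_0^2Q^2=1/40,$$

so $\mathrm{TV}<1/8$.

By (S2), the two values differ by at least $c_0^2\rho_\alpha(T,B)/8$. The two parameters are at distance $\kappa\eta$. Under one of the two instances, any estimator errs by at least half the relevant separation with probability at least $(1-\mathrm{TV})/2>2/5$.

Finally, suppose an interval has coverage at least $2/3$ under both instances. Under $P_\theta$, it then contains both values with probability at least $1/3-1/8$. This proves the length bound. $\square$

#### Proof of Proposition 3.1

Use the preceding family with $\alpha=1$. Set $P^\circ=P_{c_0}$ and $\eta=c_0W^{-1/2}$. Since $\delta^*=0$ on $J$, we have $\mathbb E_{P^\circ}N\le W$. Equation (S1) gives $\mathrm{KL}(P_{c_0},P_{c_0+\eta})\le1/40$. By (S2), the two values differ by at least $c_0\eta/8$. The same testing bound completes the proof. $\square$

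#### Proof of Theorem 4.1

Take $T_0$ large enough that $n\ge1$ and $w\le1/L$ for $T\ge T_0$. We have $n\ge cT$, $m_0\ge cB$ and $m\ge c(B+M)$. Define

$$u=\min(1,\|\hat b-\beta^*\|),\qquad u_k=\min(1,\|\hat\beta_k-\beta^*\|).$$

Since $r\ge B^{-1/2}$, Lemma 2 shows that the first three moments of $u/r$ and $u_k/r$ are bounded by $C$.

**Part 1: accuracy of the survey.** Condition on a pilot with $u\le1/L$, so that $\|\hat b\|\ge1/L$. By (2.1) and Lemma 1, a wedge at scale $h$ has probability at most $Ch$, and $p_{\hat b}\ge r^2/(9h^2)$ on it.

A summand $Z$ of $\hat G(A)$ therefore has mean $G(A)$ and satisfies $\mathbb E|Z|^k\le Ch(h/r)^{2k-2}$ for $k=2,6$. Put $E_A=|\hat G(A)-G(A)|$. Rosenthal's inequality and $n_0\ge r^{-3}$ give

$$\mathbb E(E_A^6\mid\hat b)\le C\Big\{\Big(\frac{\mathbb EZ^2}{n_0}\Big)^3+\frac{\mathbb EZ^6}{n_0^5}\Big\}\le C(h^9r^3+h^{11}r^5)\le Ch^9r^3. \tag{S3}$$

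**Part 2: guarded blocks.** Let $\mathcal E=\{3\sqrt d\,u\le w\}$. Because $B\ge T^{2/5}\log T$, Lemma 2 gives $P(\mathcal E^c)\le C/T$ when $C_1$ is large enough. Since $|\ell_t|\le2$, the event $\mathcal E^c$ contributes at most $C$ to $\bar R_T$. In Parts 2 and 3 we work on $\mathcal E$, which depends only on the pilot.

Call a wedge at scale $h$ *clear* if $h>\sqrt d\,u$. For a guarded block with wedge $A$, set $\delta^\circ=(\delta^*)^A$ if $A$ is clear. Set $\delta^\circ=\delta^*$ if $A$ is not clear or there is no wedge.

Outside the band $|\hat b^\top x|\le w$, Lemma 1 gives $\delta_{\hat b}=\delta^*$. A wedge that is not clear lies inside the band, because $3h\le w$. In every case, the block plays exactly $\delta^\circ$ outside the band.

Condition on the history before the block. By Lemma 1, some expert differs from $\delta^\circ$ on a set of probability at most $C/T$. The expected number of rounds passed to Exp4 is at most $CTw$. Given which rounds are passed, their data are i.i.d. and satisfy Assumption 2. This remains true in Step 4, where $D_t$ is independent of the errors given $x_t$.

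Lemma 3 and Jensen's inequality now bound the expected maximum cumulative regret of the block against $\delta^\circ$ by

$$C\sqrt{Tw}\log T+C\le CB. \tag{S4}$$

Only in Step 3 can $\delta^\circ$ differ from $\delta^*$. Put $\gamma=G(\hat A)$ if $M>0$ and $\hat A$ is clear, and put $\gamma=0$ otherwise. On a clear wedge $\delta^*=\delta_{\hat b}$, so in Step 3 the value of $\delta^\circ$ is $V^*+\gamma$. The definition of $M$ also gives

$$n_1\le1+B/r^2\le2B/r^2\le2B^2 .$$

The variables $\phi_{\delta^*(x_t)}(x_t)-\phi_{\delta^\circ(x_t)}(x_t)+\gamma$ in Step 3 are conditionally i.i.d., bounded and centered. By Doob's inequality, their partial sums have expected maximum at most $C\sqrt{n_1}\le CB$. Together with (S4), this shows that the regret over the first $k$ rounds of Step 3 is at most $Z_0-k\gamma$ for all $k\le n_1$, where $Z_0\ge0$ has mean at most $CB$.

**Part 3: total regret.** The pilot costs at most $2m_0$. The coin rounds of Step 4 cost at most $2Km_0+M/2$.

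In the survey, $\ell_t=0$ unless $D_t=1$ or $\delta_{\hat b}(x_t)\ne\delta^*(x_t)$. By Lemma 1, the expected sum of $|\ell_t|$ over the survey is at most

$$Cn_0(r+\mathbb Eu)\le Cr^{-2}\le CB .$$

Consider next the rounds of Step 4 with $D_t=1$. If $u_k<1$, the rules $\delta_{\hat\beta_k}$ and $\delta^*$ disagree with probability at most $Cu_k$. Where they disagree, $|\hat\beta_k^\top x|\le\sqrt d\,u_k$, and so $\pi_k(x)\le CB(r+u_k)^2/(nr^3)$. The expected sum of $|\ell_t|$ over these rounds is therefore at most

$$CBr^{-3}\,\mathbb E\{(r+u_k)^2u_k\}+2nP(u_k=1)\le CB .$$

There are at most $K+2$ guarded blocks, and Step 3 precedes Step 4. Combining the bounds gives

$$\bar R_T\le CB+\mathbb E\big[(M/2-n_1\gamma)_+I\{\mathcal E\}\big]. \tag{S5}$$

The positive part vanishes if $M=0$. Otherwise let $h$ be the scale of $\hat A$, so that $\hat G(\hat A)\ge h^2$ and $M\le Bh^2/r^2$. There are three cases.

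- If $\hat A$ is not clear, then $\gamma=0$ and $M\le dBu^2/r^2$. This bound has mean at most $CB$.
- If $\hat A$ is clear and $E_{\hat A}\le h^2/2$, then $\gamma\ge\hat G(\hat A)/2$. Hence $n_1\gamma\ge M/2$ and the positive part vanishes.
- If $\hat A$ is clear and $E_{\hat A}>h^2/2$, then $M/2\le BE_{\hat A}/r^2$ and $-\gamma\le E_{\hat A}$. The positive part is at most $3BE_{\hat A}/r^2$.

For the last case, sum over all wedges, of which there are $2d$ at each scale. By (S3),

$$\frac{3B}{r^2}\sum_A\mathbb E\big[E_AI\{E_A>h^2/2\}\mid\hat b\big]\le\frac{CB}{r^2}\sum_h\frac{h^9r^3}{h^{10}}=CB\sum_h\frac rh\le CB .$$

Substituting in (S5) proves the regret bound. Assumption 4 has not been used.

**Part 4: error in evaluating the fitted rule.** Write $\rho=\rho_\alpha(T,B)$. If $B\le T^{2/3}$, then $r\le CB^{-1/2}$. Otherwise $r\le CT^{-1/3}\le C(B/T)^{1/(1+\alpha)}$. In both cases,

$$r^2/B\le r^{2\alpha}/B\le C\rho^2. \tag{S6}$$

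Given $\hat\beta_k$, the estimator $\hat V_k$ is unbiased for $V(\hat\beta_k)$. Its conditional variance is at most $Cn^{-1}\mathbb E_x\{1/\pi_k(x)\}$. Moreover,

$$0\le\frac1{\pi_k(x)}-1\le\frac{nr}B\,p_{\hat\beta_k}(x). \tag{S7}$$

If $u_k\le1/L$, Lemma 1 therefore bounds this variance by $C(1/T+r^2/B)$. The complementary event has probability at most $Ce^{-cB}$, and on it (S7) bounds the variance by $C$. Thus

$$\mathbb E\{\hat V_k-V(\hat\beta_k)\}^2\le C\rho^2. \tag{S8}$$

**Part 5: error from fitting the rule.** For $\alpha=0$, Lemmas 1 and 2 give $\mathbb E\{V(\hat\beta_k)-V^*\}^2\le C/B=C\rho^2$.

Now let $\alpha>0$ and $g=\|\nabla V(\beta^*)\|$. Lemma 1 implies $g\le C$. Assumption 4 and $|V|\le1$ give

$$|V(\hat\beta_k)-V^*|\le gu_k+Cu_k^{1+\alpha}.$$

The sample size $m$ is fixed before Step 4 begins, so Lemma 2 yields

$$\mathbb E\{V(\hat\beta_k)-V^*\}^2\le Cg^2\,\mathbb E(1/m)+CB^{-(1+\alpha)}. \tag{S9}$$

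It remains to bound $g^2\,\mathbb E(1/m)$.

Let $c_*>0$ be a small constant. If $c_*g^{1/\alpha}<r$, then $g^2/m\le Cr^{2\alpha}/B$, and (S6) applies. Otherwise let $h$ be the largest scale not exceeding $c_*g^{1/\alpha}$. Taking $c_*$ small ensures that

$$4h\le1/L,\qquad (h/c_*)^\alpha\le g\le(2h/c_*)^\alpha .$$

The vectors $v_1+v_j$, $j\le d$, form a basis. Hence some $j$ and $\omega$ satisfy $\omega\nabla V(\beta^*)^\top(v_1+v_j)\ge cg$. Let $A$ be the corresponding wedge at scale $h$. When $u\le h$, its defining vectors $b'$ and $b''$ lie within $4h$ of $\beta^*$. By (2.2) and Assumption 4,

$$G(A)\ge chg-2Lh(4h)^\alpha\ge(c\,c_*^{-\alpha}-8L)h^{1+\alpha}\ge2h^{1+\alpha},$$

provided $c_*$ is small enough.

If also $E_A\le h^2$, then $\hat G(A)\ge h^{1+\alpha}\ge h^2$. It follows that

$$M\ge\min\{Bh^2/r^2,\ nh^{1+\alpha}\}.$$

By Lemma 2 and (S3), the probability that $u>h$ or $E_A>h^2$ is at most $C(r/h)^3$. On that event we still have $m\ge cB$. Therefore

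$$g^2\,\mathbb E(1/m)\le Ch^{2\alpha}\Big\{\frac{r^2}{Bh^2}+\frac1{B+Th^{1+\alpha}}\Big\}.$$

Since $h\ge r$ and $\alpha\le1$, the first term is at most $Cr^{2\alpha}/B$. For the second, put $\lambda=2\alpha/(1+\alpha)\le1$. The inequality

$$B+Th^{1+\alpha}\ge B^{1-\lambda}(Th^{1+\alpha})^\lambda$$

bounds that term by $CB^{-1}(B/T)^\lambda$. Both terms are thus at most $C\rho^2$.

With (S8) and (S9), this gives $\mathbb E(\hat V_k-V^*)^2\le C\rho^2$ for every $k$. The same bound holds for their average. $\square$

#### Proof of Theorem 4.2

Condition on Steps 1–3. The variables $\hat V_1,\dots,\hat V_K$ are then i.i.d., because they use no rewards from guarded blocks. Their law depends on the conditioning only through $m$. It suffices to prove convergence of the coverage along every sequence of instances in $\mathcal M_\alpha^+$ and every deterministic sequence $m\ge m_0$.

For one replication, define

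$$U_1=\nabla V(\beta^*)^\top\Sigma^{-1}\frac1m\sum_t\xi_t,\qquad U_2=\frac1n\sum_t\{y_t(\delta^*(x_t))-V^*\},$$

where $\xi_t$ is as in Lemma 2. The first sum runs over the coin rounds and the second over the following $n$ rounds. Thus $U_1$ and $U_2$ are independent.

Assumption 4 and Lemma 2 give

$$V(\hat\beta_k)-V^*=U_1+O_P(m^{-(1+\alpha)/2})=U_1+o_P(T^{-1/2}).$$

Given $\hat\beta_k$, the difference $\hat V_k-V(\hat\beta_k)-U_2$ is a centered i.i.d. average. When $u_k\le1/L$, inequality (S7) and Lemma 1 bound its variance by $C(r^2/B+u_k/n)$. This is $o_P(1/T)$, because $B/\sqrt T\to\infty$. Hence

$$\hat V_k-V^*=U_1+U_2+o_P(T^{-1/2}).$$

The summands of $U_2$ have variance at least $1/L$ and bounded third absolute moments. For any vector $v$, the variable $v^\top\xi_t$ has variance at least $c\|v\|^2$ and third absolute moment at most $C\|v\|^3$. Put $s_T^2=\mathrm{Var}(U_1+U_2)$, so that $s_T^2\ge c/T$. Lyapunov's theorem gives

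$$(\hat V_k-V^*)/s_T\xrightarrow{d}N(0,1).$$

The replications are independent, so $\sqrt K(\hat V-V^*)/\hat\sigma$ converges to $t_{K-1}$. This proves the coverage statement.

The length bound follows from $(K-1)\hat\sigma^2\le\sum_k(\hat V_k-V^*)^2$ and the bound on each replication in the proof of Theorem 4.1. $\square$

### S2 Technical Results

**Lemma 1.** *The following hold on $\mathcal M_0$.*

*(a) For $b\ne0$ and $s>0$, we have $P(|b^\top x|\le s)\le Cs/\|b\|$. Consequently $\lambda_{\min}(\Sigma)\ge c$, $\|\beta^*\|\le C$ and $\mathbb Ep_b(x)\le Cr/\|b\|$.*

*(b) If $\delta_b(x)\ne\delta^*(x)$, then both $|b^\top x|$ and $|\beta^{*\top}x|$ are at most $\sqrt d\,\|b-\beta^*\|$. Consequently $P(\delta_b\ne\delta^*)$ and $|V(b)-V^*|$ are at most $C\|b-\beta^*\|$.*

*Proof.* For (a), take $\|b\|=1$. If $|b_j|\ge1/(4d)$ for some $j\ge2$, integrate over that coordinate and use the density bound. Otherwise $|b_1|\ge3/4$ and $|b^\top x|\ge1/2$ on the whole cube, so the probability is at most $2s$.

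Taking $s$ to be a small constant gives $b^\top\Sigma b\ge c$, and the bound on $\beta^*$ follows. For general $b\ne0$,

$$\mathbb Ep_b(x)\le\int_0^1P(|b^\top x|\le r/\sqrt s)\,ds\le Cr/\|b\|.$$

For (b), zero lies between $b^\top x$ and $\beta^{*\top}x$, and $\|x\|\le\sqrt d$. Now apply (a) to $\beta^*$, using Assumption 3 and $|\tau|\le2$. $\square$

**Lemma 2.** *Let $\hat\beta$ be the least squares estimate from $m$ consecutive coin rounds, and put $\xi_t=x_t(\Gamma_t-x_t^\top\beta^*)$. Uniformly on $\mathcal M_0$,*

$$P(\|\hat\beta-\beta^*\|\ge s)\le Ce^{-cms^2}\quad(0<s\le1),\qquad \hat\beta-\beta^*=\Sigma^{-1}\frac1m\sum_t\xi_t+O_P(1/m).$$

*Proof.* Let $\hat\Sigma=m^{-1}\sum_tx_tx_t^\top$. By Lemma 1 and Hoeffding's inequality applied to each entry, $\lambda_{\min}(\hat\Sigma)\ge c$ except with probability $Ce^{-cm}$. On that event,

$$\hat\beta-\beta^*=\hat\Sigma^{-1}m^{-1}\sum_t\xi_t.$$

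The $\xi_t$ are i.i.d., and they are centered by the definition of $\beta^*$. Their coordinates are $C$-subgaussian, which gives the tail bound. The expansion follows from $\hat\Sigma-\Sigma=O_P(m^{-1/2})$. $\square$

For the next lemma we use a standard guarantee for Exp4 (Auer et al., 2002; Lattimore and Szepesvári, 2020, Theorem 18.1). Fix $N$ rounds of rewards in $[0,1]$ for two actions, together with the advice of $S$ experts. Exp4 without forced exploration, tuned to $N$, has expected regret at most $\sqrt{4N\log S}$ against the best expert. In each round it follows an expert drawn with probabilities that depend only on earlier rounds.

**Lemma 3.** *Suppose the data are i.i.d. and satisfy Assumption 2, with any context law. Let $\Pi$ be a list of at most $2(3T)^d$ rules, where $T\ge2$. Clip rewards to $[-H,H]$ with $H=1+2\sqrt{\log T}$, rescale them to $[0,1]$, and restart Exp4 on epochs of lengths $1,2,4,\dots$. Then, for every $N\le T$ and $\delta\in\Pi$,*

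$$\mathbb E\max_{0\le k\le N}\sum_{t\le k}\{\phi_{\delta(x_t)}(x_t)-\phi_{a_t}(x_t)\}\le C\sqrt N\log T .$$

*Proof.* Let $\Delta_t$ be the largest value of a rule in $\Pi$, minus the conditional mean of $\phi_{a_t}(x_t)$ given the past. The algorithm follows a mixture of rules in $\Pi$, so $\Delta_t\ge0$.

Clipping changes each conditional mean reward by at most

$$\int_{2\sqrt{\log T}}^\infty2e^{-s^2/2}\,ds\le CT^{-2}.$$

The quoted guarantee therefore bounds $\mathbb E\sum_t\Delta_t$ over an epoch of length $N'$ by $C\sqrt{N'}\log T$. Since $\Delta_t\ge0$, the same bound holds for an unfinished epoch. Summing over epochs gives $\mathbb E\sum_{t\le N}\Delta_t\le C\sqrt N\log T$.

Each partial sum in the lemma is at most $\sum_{t\le N}\Delta_t$ plus a martingale with bounded increments. By Doob's inequality, the expected maximum of that martingale is at most $C\sqrt N$. $\square$

The last lemma constructs the instances for the lower bounds. Let the nonconstant covariates be independent and uniform on $[-1,1]$, and call the first one $z$. Let the errors be standard normal and independent of the covariates.

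Fix an infinitely differentiable function $q$ that vanishes outside $J=[-1,-1/2]$ and satisfies

$$\mathbb Eq(z)=1,\qquad \mathbb E\{zq(z)\}=0.$$

Such a function exists because $1$ and $z$ are linearly independent on $J$. Put $Q=\max|q|$ and $c_0=1/(20Q)$. Since $P(z\in J)=1/4$, we have $Q\ge4$.

**Lemma 4.** *Let $\psi:[-1,1]\to[-1/2,1/2]$ and $\theta\in\mathbb R$ satisfy*

$$\psi\le-1/5\ \text{ on }J,\qquad \kappa:=3\mathbb E\{z\psi(z)\}\ge1/4,\qquad |\mathbb E\psi|+|\theta|\le2c_0 .$$

*If $\alpha>0$, suppose also that $|\psi(z)-\psi(z')|\le|z-z'|^\alpha$. Define $P_{\psi,\theta}$ by*

$$\phi_0=0,\qquad \phi_1(x)=\psi(z)-(\mathbb E\psi+\kappa\theta)q(z).$$

*There is $L_0(d)$ such that $P_{\psi,\theta}\in\mathcal M_\alpha$ whenever $L\ge L_0(d)$. Moreover, $\kappa\le3/4$, $\phi_1\le-1/10$ on $J$, and*

$$\beta^*=\kappa(-\theta,1,0,\dots,0)^\top,\qquad \delta^*(x)=I\{z\ge\theta\}.$$

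*Proof.* The bound $|\psi|\le1/2$ gives $\kappa\le3/4$. The correction to $\psi$ is therefore at most $2c_0Q=1/10$ in absolute value. Hence $|\phi_1|\le1$, and $\phi_1\le-1/10$ on $J$.

We have $\Sigma=\mathrm{diag}(1,1/3,\dots,1/3)$, $\mathbb E\phi_1=-\kappa\theta$ and $3\mathbb E(z\phi_1)=\kappa$. The other covariates are centered and independent of $z$. This gives the formula for $\beta^*$, and Assumptions 1–3 follow for $L\ge8$.

Suppose $L\ge32\sqrt d$ and $\|b-\beta^*\|\le1/L$. Then $b_2\ge1/8$, and $\delta_b(x)=I\{z\ge\vartheta_b(x)\}$, where

$$\vartheta_b(x)=-\frac{b_1+\sum_{j\ge3}b_jv_j^\top x}{b_2},\qquad |\vartheta_b(x)|\le8\Big(\frac1{40}+\frac{\sqrt d}L\Big)<\frac12 .$$

These rules never choose action 1 on $J$, so

$$V(b)=\frac12\,\mathbb E\int_{\vartheta_b(x)}^1\psi(s)\,ds .$$

For $\alpha>0$, differentiation gives $\nabla V(b)=-\frac12\mathbb E\{\psi(\vartheta_b)\nabla_b\vartheta_b\}$. On this ball, the first two derivatives of $\vartheta_b$ in $b$ are bounded in terms of $d$. Thus $\nabla V$ is $\alpha$-Hölder with a constant depending only on $d$. Taking $L_0(d)$ larger than this constant and $32\sqrt d$ proves Assumption 4. $\square$
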